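\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{On the monotone cost of contracting LCM tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of operations needed to contract the $n$-dimensional order $d$ LCM tensor against a vector by a monotone circuit, that is, using only additions, multiplications and nonnegative constants. For $\sqrt n\leq d\leq n^{\mathcal O(1)}$ this cost is shown to be $\exp(\Theta(\sqrt n/\ln n))$, although the tensor-train rank is $\exp(\Theta(n/\ln n))$ once $d\geq2n$. When a fixed relative error is allowed in the entries, we determine the logarithm of the cost up to a constant factor for all $3\leq d\leq n^{\mathcal O(1)}$; the cost is polynomial in $n$ if and only if $d=\mathcal O(\ln\ln n)$. For fixed $d\geq3$ and any nonnegative multiplicative $f$, we contract the tensor $f(\lcm(i_1,\ldots,i_d))$ exactly at cost $n^{\gamma_d+o(1)}$, where $\gamma_d=1+\lfloor(d-1)^2/4\rfloor/(d-1)$. For $f(m)=1/m$ no monotone circuit has a smaller exponent. We also give lower bounds for unrestricted algorithms under the exponential time hypothesis.
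\end{abstract}

\noindent\textbf{AMS classification:} 15A69; 68Q17; 11C20

\section{Introduction}

The LCM tensor $A=[S_d]$ on $S=\{1,\ldots,n\}$ has the entries $\lcm(i_1,\ldots,i_d)$. It is a basic example of a join tensor and descends from the arithmetical matrices of Smith~\cite{Smith}. Its dominant eigenvalue can be found by the power method~\cite{NQZ}, each step of which contracts the tensor against a vector. For GCD tensors this step is cheap, since Ilmonen~\cite{Ilmonen} gave a polyadic decomposition with $n$ terms. LCM tensors have no decomposition of that size. Writing $S^{\vee k}$ for the set of least common multiples of $k$ elements of $S$, one has
\begin{equation}\label{rank}
{\rm rank}_{\rm TT}[S_d]=\#S^{\vee\lfloor d/2\rfloor}
\end{equation}
by the work of Hakula, Ilmonen and Kaarnioja~\cite{HIK} (see also~\cite[formula~(1)]{Kaarnioja}).

Kaarnioja~\cite{Kaarnioja} found explicit polyadic and tensor-train decompositions of all join tensors, proved under a nondegeneracy condition that they have minimal rank when $d\geq2n$, and ran the power method for LCM tensors in the tensor-train format. This is the closest earlier work, and we know of no faster published method for the exact contraction of LCM tensors of general order. For fixed $d$ the middle core has $n^{d-o(1)}$ nonzero entries. By~\eqref{rank}, every exact decomposition in either format has rank at least $n^{\lfloor d/2\rfloor-o(1)}$ for fixed $d$, and at least $2^{(1+o(1))n/\ln n}$ for $d\geq2n$.

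The cores in~\cite{Kaarnioja} are nonnegative for every nonnegative join tensor. The resulting contraction is therefore a \emph{monotone} computation: it uses only additions, multiplications and nonnegative constants, and no cancellation occurs on the positive vectors of the power method. We ask how far its cost can be lowered if monotonicity is kept but the format is left free. Let $\cost A$ be the least number of operations in a monotone computation of $Ax^d$. We prove that, for $d\geq\sqrt n$,
\begin{equation}\label{introhigh}
2^{(\sqrt2-o(1))\sqrt n/\ln n}\leq\cost[S_d]\leq d^2\,2^{(2+o(1))\sqrt n/\ln n}.
\end{equation}
Thus at $d=2n$, where the known decompositions have optimal rank, the exponent $n/\ln n$ can be lowered to the order of $\sqrt n/\ln n$ and no further.

For eigenvalue computations it is natural to allow each entry to be perturbed by a fixed factor $\kappa>1$. For the corresponding quantity $\cost_\kappa$ we obtain bounds valid for large $n$ and all $d\geq3$:
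\begin{equation}\label{introall}
e^{c\Phi}\leq\cost_\kappa[S_d]\leq nd^2e^{C\Phi},\qquad
\Phi=\Phi(n,d)=\min\Big\{\frac{d\ln n}{\ln(d\ln n)},\frac{\sqrt n}{\ln n}\Big\},
\end{equation}
where $c,C>0$ are absolute constants. Finally, for fixed $d\geq3$ and every nonnegative multiplicative function $f$, we contract the tensor $f(\lcm(i_1,\ldots,i_d))$ exactly in $n^{\gamma_d+o(1)}$ monotone operations, where
\begin{equation}\label{gamma}
\gamma_d=1+\frac{1}{d-1}\Big\lfloor\frac{(d-1)^2}{4}\Big\rfloor\leq\frac{d+3}{4}.
\end{equation}
This is below the rank exponent $\lfloor d/2\rfloor$ for $d=4$ and all $d\geq6$. We show that $\gamma_d$ is the exact monotone exponent for $f(m)=1/m$. Hence it is optimal for monotone methods which, like that of~\cite{Kaarnioja}, apply to all positive multiplicative $f$. We do not determine the exact exponent at fixed order for $f(m)=m$. Under the exponential time hypothesis, we show that it grows linearly in $d$ even for unrestricted algorithms.

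Lower bounds for monotone circuits are classical; see Valiant~\cite{Valiant} and the bound of Jerrum and Snir~\cite{JS} for the permanent. Komarath, Pandey and Rahul~\cite{KPR} showed that treewidth determines the monotone cost of homomorphism polynomials. These arguments exploit missing monomials, whereas every monomial of degree $d$ occurs in our forms. Arguments that use the sizes of coefficients were developed for other polynomials by Yehudayoff~\cite{Yehudayoff}, Srinivasan~\cite{Srinivasan} and Chattopadhyay et al.~\cite{CDGM}. Our entropy inequality is in the spirit of the exchange of monomials in~\cite{Srinivasan}. The number $(d-1)\gamma_d-1$ is the treewidth of the line graph of the complete graph $K_d$, computed by Harvey and Wood~\cite{HW}. Markov and Shi~\cite{MS} related such treewidths to the contraction of tensor networks. Brand et al.~\cite{Brand} recently used them to bound the circuit size of Kronecker powers, and they discuss the gap between rank and circuit size for $d\geq4$.

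Section~\ref{prelim} fixes the model of computation. The circuits are constructed in Section~\ref{upper}, and the lower bounds are proved in Section~\ref{lower}. Section~\ref{appl} states the consequences for the power method, and Section~\ref{concl} lists what remains open.

\section{Notations and preliminaries}\label{prelim}

\subsection{LCM tensors}

Throughout, $S=\{1,\ldots,n\}$. For a function $f$ on the positive integers, $[S_d]_f$ is the tensor with entries $f(\lcm(i_1,\ldots,i_d))$, where $i_1,\ldots,i_d\in S$. The subscript is dropped when $f(m)=m$. For a symmetric tensor $A$ we write
\[
Ax^d=\sum_{i_1,\ldots,i_d}A_{i_1,\ldots,i_d}x_{i_1}\cdots x_{i_d},\qquad Ax^{d-1}=\frac1d\nabla(Ax^d).
\]
If $q>1$ is a prime power, then $p(q)$ is the prime dividing it. Every positive integer is the product of $p(q)$ over its prime power divisors $q$, and $q$ divides $\lcm T$ if and only if it divides a member of $T$. Grouping index tuples by their sets of values gives
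\begin{equation}\label{egf}
\sum_{d\geq0}[S_d]x^d\,\frac{\xi^d}{d!}=\sum_{T\subseteq S}(\lcm T)\prod_{i\in T}(e^{\xi x_i}-1),
\end{equation}
where the terms with $d=0$ and $T=\emptyset$ equal $1$. The prime number theorem is used without further comment, and $o(1)$ refers to $n\to\infty$.

\subsection{Monotone circuits}

\begin{definition}[Monotone cost]
A \emph{monotone circuit} of size $s$ starts from the variables and arbitrary nonnegative real constants and performs $s$ steps, called gates. Each gate forms the sum or the product of two available polynomials. For a symmetric nonnegative tensor $A$, let $\cost A$ be the least size of a monotone circuit that produces $Ax^d$. For $\kappa\geq1$, let
\[
\cost_\kappa A=\min\{\cost B\mid B\text{ is symmetric and }A\leq B\leq\kappa A\text{ entrywise}\}.
\]
\end{definition}

Clearly $\cost_\kappa A\leq\cost A$, and $\cost_\kappa A\geq n-1$ if $A$ is positive. The coefficient of a monomial $\mu$ in a polynomial $F$ is denoted by $F[\mu]$, and inequalities between polynomials are meant coefficientwise. For symmetric tensors, $A\leq B$ is equivalent to $Ax^d\leq Bx^d$.

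\begin{remark}\label{gradient}
For positive $A$ of order $d\geq2$, the vector $Ax^{d-1}$ and the scalar $Ax^d$ have the same monotone cost up to an absolute constant factor. In one direction $Ax^d=x^{\rm T}(Ax^{d-1})$. In the other, the gradient construction of Baur and Strassen~\cite{BS} multiplies the size by a constant and preserves monotonicity.
\end{remark}

\section{Contractions of LCM tensors}\label{upper}

\subsection{Construction of an exact circuit for fixed order}

We shall write the contraction as a sum of $n^{o(1)}$ tensor networks, each consisting of $d$ tensors with at most $n$ entries. The following lemma provides a good order in which to contract any such network.

\begin{lemma}\label{order}
Let $d\geq2$ and let $W_1,\ldots,W_d$ be sets with at most $L$ elements each. They can be renumbered so that, for every $k$, the set
\[
D_k=(W_1\cup\cdots\cup W_{k-1})\cap(W_{k+1}\cup\cdots\cup W_d)
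\]
satisfies $\#(W_k\cup D_k)\leq\gamma_dL$.
\end{lemma}

\begin{proof}
For each element lying in at least two of the sets, draw a cycle through the indices of the sets that contain it. A cycle of length two is a pair of parallel edges. Give every edge the weight $1/2$. In the resulting multigraph on $\{1,\ldots,d\}$, each vertex has weighted degree at most $L$. Let $w(X,Y)$ be the total weight between disjoint sets $X$ and $Y$.

We construct $\{1,\ldots,d\}=U_d\supset\cdots\supset U_1$ with $\#U_k=k$ and
\[
b_k:=w(U_k,U_k^{\rm c})\leq L\,\frac{k(d-k)}{d-1}.
\]
This holds for $k=d$. Given $U_k$ with $k\geq2$, choose $v_k\in U_k$ with $\beta:=w(\{v_k\},U_k^{\rm c})\geq b_k/k$ and put $U_{k-1}=U_k\setminus\{v_k\}$. Then
\[
b_{k-1}\leq(b_k-\beta)+(L-\beta)\leq\Big(1-\frac2k\Big)b_k+L\leq L\,\frac{(k-1)(d-k+1)}{d-1},
\]
as required. Moreover,
\begin{equation}\label{cross}
w(U_{k-1},U_k^{\rm c})=b_k-\beta\leq L\,\frac{(k-1)(d-k)}{d-1}\leq(\gamma_d-1)L.
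\end{equation}
Renumber so that $U_k=\{1,\ldots,k\}$. We have $D_1=\emptyset$. For $k\geq2$, the cycle of an element of $D_k\setminus W_k$ avoids $k$ and meets both $U_{k-1}$ and $U_k^{\rm c}$. It has at least two edges between these sets, so it contributes at least $1$ to the left side of~\eqref{cross}. Hence $\#(D_k\setminus W_k)\leq(\gamma_d-1)L$.
\end{proof}

The remaining difficulty is to keep primes distinct without using inclusion--exclusion. We do so by recording where their binary expansions branch. A binary tree is used for a related purpose in~\cite{KKKS}.

\begin{theorem}\label{fixedupper}
Let $d\geq3$ be fixed. Uniformly over nonnegative multiplicative functions $f$,
\[
\cost[S_d]_f\leq n^{\gamma_d+o(1)}.
\]
\end{theorem}

\begin{proof}
Given $(i_1,\ldots,i_d)\in S^d$, let $p_1<\cdots<p_r$ be the primes dividing $i_1\cdots i_d$, and write $i_v=\prod_jp_j^{a_{vj}}$. The binary expansion of $p_j$ is a digit $1$ followed by a word $w_j$ of length $\ell_j=\lfloor\log_2p_j\rfloor$. If $j<r$ and $\ell_j=\ell_{j+1}$, let $c_j\geq1$ be the first position where $w_j$ and $w_{j+1}$ differ. Otherwise let $c_j=0$. The \emph{type} of the tuple consists of $r$ and all the numbers $a_{vj},\ell_j,c_j$.

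Since $r!\leq n^d$, we have $r=\mathcal O(\ln n/\ln\ln n)$. The other $(d+2)r$ numbers are nonnegative integers with sum at most $3d\log_2n$. For each $r$, the number of types is therefore at most
\[
\binom{\lfloor3d\log_2n\rfloor+(d+2)r}{(d+2)r}=n^{o(1)}.
\]
It suffices to compute the contribution of one type to $[S_d]_fx^d$ with $\mathcal O(n^{\gamma_d})$ gates.

Fix a type that occurs. Consider all sequences of binary words $w_1,\ldots,w_r$ of lengths $\ell_1,\ldots,\ell_r$ with the following property: whenever $c_j>0$, the words $w_j$ and $w_{j+1}$ agree before position $c_j$, and at that position they have the digits $0$ and $1$, respectively. Each condition identifies two digits or fixes a digit, and the system is consistent. Its solutions are thus parametrized by $z\in\{0,1\}^W$, where $W$ is the set of classes of identified digits that are not fixed. Every $z$ yields integers $p_1(z)<\cdots<p_r(z)$ and $i_v(z)=\prod_jp_j(z)^{a_{vj}}$. The tuples of the given type correspond bijectively to those $z$ for which all $p_j(z)$ are prime and all $i_v(z)$ are at most $n$.

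Put $J_v=\{j\mid a_{vj}>0\}$, and let $W_v\subseteq W$ consist of the classes that contain a digit of some $w_j$ with $j\in J_v$. These sets cover $W$. Since the type occurs, $\#W_v\leq\sum_{j\in J_v}\ell_j\leq\log_2n$. Define
\[
g_v(z)=x_{i_v(z)}\prod_{j\in J_v\setminus(J_1\cup\cdots\cup J_{v-1})}f\big(p_j(z)^{\max_ua_{uj}}\big)
\]
if $i_v(z)\leq n$ and $p_j(z)$ is prime for all $j\in J_v$, and $g_v(z)=0$ otherwise. Then $g_v$ depends only on the coordinates in $W_v$. By multiplicativity, the contribution of the type is
\[
\sum_{z\in\{0,1\}^W}g_1(z)\cdots g_d(z).
\]
Order the factors by Lemma~\ref{order} with $L=\log_2n$. Multiply them in one at a time, and sum over a coordinate as soon as it belongs to no later $W_v$. The $k$th step involves only the coordinates in $W_k\cup D_k$, so it takes $\mathcal O(2^{\gamma_dL})=\mathcal O(n^{\gamma_d})$ gates.
\end{proof}

\subsection{Construction of an exact circuit for high order}

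The next construction uses the familiar device of treating factors above $\sqrt n$ one at a time.

\begin{theorem}\label{highupper}
Uniformly in $d\geq1$, we have $\cost[S_d]\leq d^2\,2^{(2+o(1))\sqrt n/\ln n}$.
\end{theorem}

\begin{proof}
We evaluate the right side of~\eqref{egf} modulo $\xi^{d+1}$. The series $e^{\xi x_i}-1$ have nonnegative coefficients, and a sum or product of truncated series takes $\mathcal O(d^2)$ gates.

Call a prime power large if it exceeds $\sqrt n$. No element of $S$ is divisible by large powers of two different primes. We may therefore list $S$ as $j_1,\ldots,j_n$ so that, for each prime, the multiples of its large powers are consecutive. Let $V_r$ be the set of prime powers that divide both a member of $\{j_1,\ldots,j_r\}$ and a member of $\{j_{r+1},\ldots,j_n\}$. The large members of $V_r$ are powers of a single prime, so $\#V_r\leq(2+o(1))\sqrt n/\ln n$.

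For $Y\subseteq V_r$, let $h_r(Y)$ be the sum of the terms of~\eqref{egf} with $T\subseteq\{j_1,\ldots,j_r\}$ and $\{q\in V_r: q\mid\lcm T\}=Y$. Adjoining $j_{r+1}$ to such a set multiplies its term by
\[
(e^{\xi x_{j_{r+1}}}-1)\prod_{q\mid j_{r+1},\ q\notin Y}p(q),
\]
where $q$ runs over prime powers. At the next stage $Y$ is replaced by $(Y\cup\{q: q\mid j_{r+1}\})\cap V_{r+1}$ if $j_{r+1}$ is adjoined, and by $Y\cap V_{r+1}$ if it is not. Thus the table $h_{r+1}$ is obtained from $h_r$ by $\mathcal O(2^{\#V_r})$ operations on series. We start from $h_0(\emptyset)=1$, and $[S_d]x^d$ is $d!$ times the coefficient of $\xi^d$ in $h_n(\emptyset)$.
\end{proof}

\subsection{Construction of an approximate circuit}

We adapt the randomized divide-and-conquer method used for packing problems~\cite{Chen}; see also~\cite{AG} for approximate counting by hashing. In our setting, tuples that share primes must also receive nearly the correct weight.

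\begin{theorem}\label{approxupper}
There is an absolute constant $C$ such that, for every $\kappa>1$, all $n\geq n_0(\kappa)$ and all $d\geq3$,
\[
\cost_\kappa[S_d]\leq n\exp\Big(\frac{Cd\ln n}{\ln(d\ln n)}\Big).
\]
\end{theorem}

\begin{proof}
Put $y=d\ln n$, $t=\ln n/\ln y$ and $M=dt=y/\ln y$. Let $\mathcal Q$ be the set of prime powers $q\leq n$ with $p(q)>y$. An element of $S$ is divisible by at most $t$ members of $\mathcal Q$. Call $z=(z_q)_{q\in\mathcal Q}$ admissible if each $z_q$ lies in $\{0\}\cup[1/2,\infty)$, and put
\[
f_z(m)=\prod_{q\in\mathcal Q,\ q\mid m}z_q,\qquad F_{k,z}=[S_k]_{f_z}x^k.
\]

We first split an admissible $z$ at random into admissible $z'$ and $z''$, independently for each $q$. If $z_q\leq1$, let $(z_q',z_q'')$ be $(1,1)$ with probability $z_q$ and $(0,0)$ otherwise. If $z_q>1$, let $z_q',z_q''$ be the two numbers $z_q\pm(z_q^2-z_q)^{1/2}$ in uniformly random order. Their sum is $2z_q$ and their product is $z_q$, so both lie in $[1/2,2z_q]$. In either case, each of $z_q'$, $z_q''$ and $z_q'z_q''$ has mean $z_q$ and is at most $2z_q$. Let $2\leq k\leq d$, $k'=\lceil k/2\rceil$ and $k''=\lfloor k/2\rfloor$. It follows that the nonnegative random variable
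\[
f_{z'}(\lcm(i_1,\ldots,i_{k'}))\,f_{z''}(\lcm(i_{k'+1},\ldots,i_k))
\]
has mean $f_z(\lcm(i_1,\ldots,i_k))$ and is at most $2^{kt}$ times its mean.

Let $\delta=\min\{1,\ln\kappa\}/(3d)$ and take $N_k=\lceil3\cdot2^{kt}\delta^{-2}(y+1)\rceil$ independent splittings. By Chernoff's inequality, the average of the variable above has relative error greater than $\delta$ with probability at most $2e^{-y-1}<n^{-d}$. There are at most $n^d$ tuples, so some choice of splittings satisfies
\[
(1-\delta)F_{k,z}\leq\frac1{N_k}\sum_{r=1}^{N_k}F_{k',z'(r)}F_{k'',z''(r)}\leq(1+\delta)F_{k,z}.
\]
Start with $k=d$ and $z_q=p(q)$, and apply this replacement recursively down to linear forms, which take at most $2n$ gates each. The result lies between $(1-\delta)^{d-1}F_{d,z}$ and $(1+\delta)^{d-1}F_{d,z}$. After rescaling we obtain a form $G$ with $F_{d,z}\leq G\leq\kappa F_{d,z}$.

A replacement at order $k$ multiplies the bound on the size by at most $3N_k$. There are $h=\lceil\log_2d\rceil$ levels, the orders at level $j$ are at most $\lceil d/2^j\rceil$, and $\sum_{0\leq j<h}\lceil d/2^j\rceil\leq3d$. So $G$ has a monotone circuit of size at most
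\[
1+2n\,8^{M}\big(12\delta^{-2}(y+1)\big)^h=n\,8^Me^{\mathcal O_\kappa(\ln^2y)}\leq n\,9^M
\]
for $n\geq n_0(\kappa)$, since $y\geq3\ln n$.

It remains to restore the primes up to $y$. Label a monomial $x_{i_1}\cdots x_{i_k}$ by the largest divisor of $\lcm(i_1,\ldots,i_k)$ composed of such primes. The label of a product is the least common multiple of the labels. All polynomials in the circuit have degree at most $d$, so all labels are at most $n^d=e^y$. By Rankin's trick, the number $\Psi$ of labels satisfies
\[
\Psi\leq e^{M}\prod_{p\leq y}\big(1-p^{-1/\ln y}\big)^{-1}\leq e^M\prod_{p\leq y}\frac{2\ln y}{\ln p}\leq e^M(3\ln y)^{\sqrt y}4^{\pi(y)}=e^{\mathcal O(M)}.
\]
Split every polynomial in the circuit according to labels. This replaces each gate by at most $2\Psi^2$ gates. Finally, multiply each part of $G$ by its label and add. The result lies between $[S_d]x^d$ and $\kappa[S_d]x^d$.
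\end{proof}

\section{On the optimality of the constructions}\label{lower}

\subsection{An entropy inequality for monotone circuits}

Let $k\geq3$. A triple $(a_1,a_2,a_3)$ of positive integers with sum $k$ is \emph{balanced} if no entry exceeds $k/2$. Every balanced triple is majorized by $(\lfloor k/2\rfloor,\lceil k/2\rceil-1,1)$. Since $a^2$ and $\ln a!$ are convex, balanced triples satisfy
\begin{equation}\label{balanced}
a_1a_2+a_1a_3+a_2a_3\geq(k-1)\gamma_k,\qquad
\frac{k!}{a_1!\,a_2!\,a_3!}\geq k\binom{k-1}{\lfloor k/2\rfloor}\geq2^{k-1}.
\end{equation}
The first lemma is a three-factor version of a standard decomposition (cf.~\cite{Valiant,JS}).

\begin{lemma}\label{products}
Let $k\geq3$, and let $F$ be a positive multiple of the degree $k$ part of a polynomial produced by a monotone circuit of size $s$. Then $F$ is a sum of at most $k^2s$ products $g_1g_2g_3$, where the $g_j$ are homogeneous, have nonnegative coefficients, and have degrees forming a balanced triple.
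\end{lemma}

\begin{proof}
Write $u_a$ for the degree $a$ part of a polynomial $u$. Let $\mathcal G$ consist of the products $u_av_b$ for which $uv$ is a multiplication gate and $a,b<k/2\leq a+b$. There are at most $k^2s$ of them, and for each the triple $(a,b,k-a-b)$ is balanced.

We claim that, for each polynomial $w$ in the circuit and each $j\geq k/2$, the part $w_j$ is a combination of members of $\mathcal G$ whose multipliers are polynomials with nonnegative coefficients. For variables and constants $w_j=0$, and the property passes to sums. If $w=uv$, then each term of $w_j=\sum_{a+b=j}u_av_b$ either belongs to $\mathcal G$ or has a factor of degree at least $k/2$, to which induction applies. Apply the claim to the output with $j=k$, and keep the degree $k-a-b$ part of the multiplier of $u_av_b$.
\end{proof}

Below, $H$ denotes Shannon entropy with natural logarithms.

\begin{lemma}\label{entropy}
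Let $g_1,g_2,g_3$ have nonnegative coefficients and let $g_1g_2g_3\leq F$. Let $\Omega$ be a set of triples of monomials such that
\[
\tau=\sum_{(\mu_1,\mu_2,\mu_3)\in\Omega}g_1[\mu_1]g_2[\mu_2]g_3[\mu_3]>0.
\]
Choose $(\mu_1,\mu_2,\mu_3)\in\Omega$ with probability proportional to its term. If $\nu_1,\nu_2,\nu_3$ are independent and $\nu_j$ has the distribution of $\mu_j$, then
\[
\ln\tau\leq H(\mu_1,\mu_2,\mu_3)+\mathbb E\ln F[\nu_1\nu_2\nu_3].
\]
\end{lemma}

\begin{proof}
By the definition of entropy, $\ln\tau=H(\mu_1,\mu_2,\mu_3)+\sum_j\mathbb E\ln g_j[\mu_j]$. The last sum is unchanged when each $\mu_j$ is replaced by $\nu_j$, and $g_1[\nu_1]g_2[\nu_2]g_3[\nu_3]\leq F[\nu_1\nu_2\nu_3]$.
\end{proof}

\subsection{On the cost of LCM tensors}

For $Q\geq2$ define
\[
\eta(Q)=\max_\rho\big\{H(\rho)-(1-\rho_1)(1-\rho_2)(1-\rho_3)\ln Q\big\},
\]
where $\rho$ ranges over probability vectors of length three. The product vanishes only at the three unit vectors, where $H$ vanishes too. By compactness, $\eta(Q)\to0$ as $Q\to\infty$.

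\begin{proposition}\label{matching}
Let $3\leq k\leq d$, $t\geq2$ and $\kappa\geq1$. Let $P_1,\ldots,P_t$ be disjoint sets of $k$ primes each, all at least $Q$. Suppose that every product $p_1\cdots p_t$ with $p_r\in P_r$ is at most $n$. Then
\[
\cost_\kappa[S_d]\geq\frac{2^{(t-1)(k-1)}e^{-tk\eta(Q)}}{\kappa k^2}.
\]
\end{proposition}

\begin{proof}
Let $P=P_1\cup\cdots\cup P_t$, and let $I$ be the set of the products in the statement. Take a monotone circuit of size $s$ for $Bx^d$, where $B$ is symmetric and $[S_d]\leq B\leq\kappa[S_d]$. Substitute $x_1=1$, and $x_i=0$ for $i\notin I\cup\{1\}$. Let $F$ be the degree $k$ part of the result, divided by $\frac{d!}{(d-k)!}\prod_{p\in P}p$.

Say that $p$ occurs in $\mu=x_{i_1}\cdots x_{i_k}$ if it divides one of the indices. Let $u(\mu)$ be the number of primes in $P$ that do not occur in $\mu$. At most $d!/(d-k)!$ entries of $B$ contribute to the coefficient of $\mu$, with equality if $i_1,\ldots,i_k$ are distinct. Hence
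\begin{equation}\label{penalty}
F[\mu]\leq\kappa Q^{-u(\mu)}.
\end{equation}
Call $\mu$ a matching if $u(\mu)=0$, so that every prime of $P$ divides exactly one of $i_1,\ldots,i_k$. There are $(k!)^{t-1}$ matchings, and each satisfies $F[\mu]\geq1$.

By Lemma~\ref{products}, there is a product $g_1g_2g_3\leq F$ with balanced degrees $a_1,a_2,a_3$ whose coefficients on the matchings have sum
\[
\tau\geq\frac{(k!)^{t-1}}{k^2s}.
\]
Apply Lemma~\ref{entropy} to the set of triples of monomials of these degrees whose product is a matching. For $p\in P$, let $Z_p$ be the index $j$ for which $p$ occurs in $\mu_j$. Once all $Z_p$ are known, there are $(a_j!)^{t-1}$ possibilities for $\mu_j$. Therefore
\[
H(\mu_1,\mu_2,\mu_3)\leq(t-1)\ln(a_1!\,a_2!\,a_3!)+\sum_{p\in P}H(Z_p).
\]
By independence, $p$ fails to occur in $\nu_1\nu_2\nu_3$ with probability $\prod_j(1-\mathbb P(Z_p=j))$. Thus~\eqref{penalty} gives
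\[
\mathbb E\ln F[\nu_1\nu_2\nu_3]\leq\ln\kappa-\ln Q\sum_{p\in P}\prod_{j=1}^3\big(1-\mathbb P(Z_p=j)\big).
\]
Adding the two estimates yields $\tau\leq\kappa(a_1!\,a_2!\,a_3!)^{t-1}e^{tk\eta(Q)}$. The claim now follows from the second inequality in~\eqref{balanced}.
\end{proof}

\begin{theorem}\label{lcmlower}
Let $\kappa\geq1$ be fixed.
\begin{itemize}
\item[(i)] Uniformly for $d\geq\sqrt n$, we have $\cost_\kappa[S_d]\geq2^{(\sqrt2-o(1))\sqrt n/\ln n}$.
\item[(ii)] For all $n\geq n_0(\kappa)$ and all $d\geq3$, we have $\cost_\kappa[S_d]\geq e^{\Phi(n,d)/50}$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{matching} with a fixed $Q$, dividing the first $tk$ primes that are at least $Q$ into consecutive blocks $P_1,\ldots,P_t$.

(i) Take $t=2$ and $k=\lfloor\theta\sqrt n/\ln n\rfloor$ with a fixed $0<\theta<\sqrt2$. The largest product is asymptotic to $(k\ln k)(2k\ln k)\sim\theta^2n/2$, so it is at most $n$ for large $n$. We obtain
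\[
\ln\cost_\kappa[S_d]\geq k\big(\ln2-2\eta(Q)-o(1)\big).
\]
Let $\theta\to\sqrt2$ and $Q\to\infty$.

(ii) Fix $Q$ with $\eta(Q)\leq1/10$. Since $(t-1)(k-1)\geq tk/3$, the bound of the proposition is at least $e^{tk/8}/(\kappa k^2)$. This exceeds $e^{tk/10}$ when $tk$ is large. As $\Phi\to\infty$ with $n$, uniformly in $d$, it suffices to find permissible parameters with $tk\geq\Phi/5$. Put $y=d\ln n$.

If $d\leq n^{1/10}$, take $k=d$ and $t=\lfloor\ln n/(2\ln y)\rfloor$. For large $n$ we have $t\geq2$ and $\Phi/4\leq tk\leq y$. All the primes are then at most $y^2$, and $y^{2t}\leq n$.

If $d>n^{1/10}$, take $t=2$ and $k=\min\{d,\lfloor\sqrt n/\ln n\rfloor\}$. The products are at most $n$ by the computation in~(i). Since $y/\ln y\leq10d$, we have $2k\geq\Phi/5$.
\end{proof}

Together with Theorems~\ref{highupper} and~\ref{approxupper}, this proves~\eqref{introhigh} and~\eqref{introall}.

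\subsection{On the cost of reciprocal LCM tensors}

\begin{theorem}\label{fixedlower}
Let $d\geq3$ be fixed and let $f(m)=1/m$. There is $c_d>0$ such that, for all large $n$ and all $\kappa\geq1$,
\[
\cost_\kappa[S_d]_f\geq\frac{c_d\,n^{\gamma_d}}{\kappa(\ln n)^{(d-1)\gamma_d}}.
\]
In particular, $\cost_\kappa[S_d]_f=n^{\gamma_d+o(1)}$ for every fixed $\kappa\geq1$.
\end{theorem}

\begin{proof}
Put $E=\binom d2$ and $Q=\frac12n^{1/(d-1)}$. To the edges $e$ of the complete graph on $\{1,\ldots,d\}$ assign disjoint sets $P_e$ of $N$ primes from $[Q,2Q]$, where $N\leq Q$ has the order of magnitude $Q/\ln Q$. Let $I_v$ be the set of products $\prod_{e\ni v}p_e$ with $p_e\in P_e$. Since $d\geq3$, the sets $I_1,\ldots,I_d$ are disjoint subsets of $S$.

Consider monomials $\mu=x_{i_1}\cdots x_{i_d}$ with $i_v\in I_v$. Let $u(\mu)$ count the edges $e=\{v,w\}$ for which $i_v$ and $i_w$ contain different primes of $P_e$. Then $\lcm(i_1,\ldots,i_d)$ is a product of $E+u(\mu)$ primes from $[Q,2Q]$. Suppose that $B$ is symmetric, $[S_d]_f\leq B\leq\kappa[S_d]_f$, and $Bx^d$ has a monotone circuit of size $s$. The form $F=(2Q)^EBx^d/d!$ satisfies
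\[
F[\mu]\leq\kappa2^EN^{-u(\mu)},\qquad\text{and}\qquad F[\mu]\geq1\ \text{ if }u(\mu)=0.
\]

There are $N^E$ monomials with $u(\mu)=0$. A factorization of one of them into three monomials determines one of at most $3^d$ ordered partitions of the vertices. By Lemma~\ref{products}, there are a product $g_1g_2g_3\leq F$ and a partition with balanced sizes such that the set $\Omega$ of all these factorizations along that partition has weight
\[
\tau\geq\frac{N^E}{3^dd^2s}.
\]
Let $X$ be the number of edges joining different parts. By~\eqref{balanced}, $X\geq(d-1)\gamma_d$.

Apply Lemma~\ref{entropy}, and let $Z_e$ be the prime of $P_e$ that occurs in $\mu_1\mu_2\mu_3$. These primes determine the triple, so $H(\mu_1,\mu_2,\mu_3)\leq\sum_eH(Z_e)$. For an edge inside a part we use $H(Z_e)\leq\ln N$. In $\nu_1\nu_2\nu_3$, the ends of an edge $e$ joining different parts carry independent copies of $Z_e$. Such an edge is counted by $u(\nu_1\nu_2\nu_3)$ with probability
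\[
\varepsilon_e=1-\sum_p\mathbb P(Z_e=p)^2\geq1-\max_p\mathbb P(Z_e=p),
\]
and Fano's inequality gives $H(Z_e)\leq\ln2+\varepsilon_e\ln N$. On the other hand,
\[
\mathbb E\ln F[\nu_1\nu_2\nu_3]\leq\ln(\kappa2^E)-\ln N\sum_e\varepsilon_e,
\]
where the sum is over the edges joining different parts. The terms $\varepsilon_e\ln N$ cancel, and $\tau\leq\kappa4^EN^{E-X}$. Hence $s\geq N^{(d-1)\gamma_d}/(\kappa4^E3^dd^2)$, which is the stated bound. The last assertion follows from Theorem~\ref{fixedupper}.
\end{proof}

\subsection{On algorithms that are not monotone}

The exponential time hypothesis states that there is $\varepsilon>0$ for which 3-SAT in $N$ variables cannot be decided in time $\mathcal O(2^{\varepsilon N})$. We use two known consequences.
\begin{itemize}
\item[(a)] For some $\varepsilon>0$, satisfiability cannot be decided in time $\mathcal O(2^{\varepsilon N})$ for formulae with $N$ clauses of at most three literals in which each variable occurs in at most three clauses. This follows from the sparsification lemma~\cite{IPZ} and the usual copying of variables.
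\item[(b)] The permanent of a $k\times k$ matrix with entries in $\{-1,0,1\}$ cannot be computed in time $2^{o(k)}$~\cite{Dell}.
\end{itemize}
Let $\langle x\rangle$ denote the number of bits of a vector $x\in\mathbb Q^n$.

\begin{proposition}\label{eth}
Assume the exponential time hypothesis, and consider deterministic algorithms that evaluate $[S_d]x^d$ exactly on rational vectors.
\begin{itemize}
\item[(i)] There is $c>0$ such that, for each sufficiently large fixed $d$, no algorithm runs in time $\mathcal O(\langle x\rangle^{cd})$.
\item[(ii)] If $d$ is part of the input, no algorithm runs in time $2^{o(\sqrt n/\ln n)}(d\langle x\rangle)^{\mathcal O(1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Divide the clauses of a formula as in (a) into $d$ groups of size at most $\lceil N/d\rceil$. For a pair $e$ of groups, let $X_e$ be the set of their common variables. Then $\sum_{e\ni v}\#X_e\leq6\lceil N/d\rceil$ for each group $v$. Assign distinct primes to all truth assignments of all the sets $X_e$. If the primes are handed out in order of increasing $\#X_e$, those belonging to $e$ are $\mathcal O_d(N2^{\#X_e})$.

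A satisfying assignment of group $v$ determines one prime for each $e\ni v$. The product $m$ of these primes is at most a common bound $n=2^{6N/d}N^{\mathcal O(d)}$. Form the vector whose $i$th entry is $\prod_{p\mid m/i}(-p)$ if $i\mid m$, and $0$ otherwise. Let $x^{(v)}$ be the sum of these vectors over the satisfying assignments of group $v$.

Contract $[S_d]$ against $x^{(1)},\ldots,x^{(d)}$, one vector in each mode. Since the least common multiple factors over the pairs $e$, a choice of one assignment per group contributes
\[
\prod_e\big(\lcm(p_e,p_e')-p_ep_e'\big),
\]
where $p_e,p_e'$ are the primes chosen by the two groups in $e$. This vanishes unless the assignments agree on all common variables, and in that case its sign is $(-1)^{\binom d2}$. So the contraction is nonzero exactly when the formula is satisfiable. By polarization, it is determined by $2^d$ values $[S_d]x^d$ with $\langle x\rangle=n^{1+o(1)}$, and these vectors can be built in time $n^{1+o(1)}$. For $c=\varepsilon/7$ and $d\geq1/c$, the total time would be $2^{(6\varepsilon/7+o(1))N}$, contrary to (a).

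(ii) Index the rows and columns of a matrix $R$ as in (b) by the two halves of the set $P$ of the first $2k$ primes. Let $n=(\max P)^2$, so that $\sqrt n/\ln n=\mathcal O(k)$, and let $\theta=2^{-k^2-2}$. Define a real vector $x$ by $e^{x_p}-1=-1/p$ for $p\in P$, by $e^{x_{pp'}}-1=\theta R_{p,p'}$ for each row $p$ and column $p'$, and by $x_i=0$ otherwise.

In~\eqref{egf} with $\xi=1$, fix the composite members of $T$ and sum over its prime members. A prime $p\in P$ contributes the factor $p(1-1/p)$ if it divides a composite member, and $1+p(-1/p)=0$ otherwise. Only sets of positions covering all rows and columns remain. They have at least $k$ elements, and those with exactly $k$ correspond to permutations. The sum therefore equals
\[
\theta^k(\per R+\rho)\prod_{p\in P}(p-1),\qquad|\rho|\leq2^{k^2}\theta=\frac14.
\]
On the cube $[-1,1]^n$, which contains $x$, the form $[S_d]x^d$ is bounded by $n^{2d}$ and has Lipschitz constant at most $dn^{2d}$ in the maximum norm. Truncating the left side of~\eqref{egf} after $k^{\mathcal O(1)}$ terms and rounding $x$ to $k^{\mathcal O(1)}$ digits thus changes it by less than $\theta^k/8$. The assumed algorithm would determine the integer $\per R$ in time $2^{o(k)}$, contrary to (b).
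\end{proof}

\section{Applications to tensor eigenvalue problems}\label{appl}

The dominant eigenvalue of a positive symmetric tensor is
\[
\lambda(A)=\max\{Ax^d\mid x\geq0,\ x_1^d+\cdots+x_n^d=1\}.
\]
Hence $A\leq B\leq\kappa A$ implies $\lambda(A)\leq\lambda(B)\leq\kappa\lambda(A)$, and the power method may be run on $B$ at the price of a relative error of at most $\kappa-1$. By Remark~\ref{gradient}, $\cost_\kappa A$ is, up to a constant factor, the least monotone cost of the contraction in one such step.

\begin{corollary}
Let $\kappa>1$ be fixed, let $d=d(n)\geq3$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] If $d\leq n^{\mathcal O(1)}$, then $\ln\cost_\kappa[S_d]=\Theta(\ln n+\Phi(n,d))$.
\item[(ii)] The quantity $\cost_\kappa[S_d]$ is bounded by a polynomial in $n$ if and only if $d=\mathcal O(\ln\ln n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from~\eqref{introall} and the trivial bound $\cost_\kappa[S_d]\geq n-1$. If $d=\mathcal O(\ln\ln n)$, then $\Phi=\mathcal O(\ln n)$, and the cost is polynomial by (i). Conversely, polynomial cost implies $\Phi=\mathcal O(\ln n)$ by Theorem~\ref{lcmlower}. This forces $d=\mathcal O(\ln d+\ln\ln n)$, and so $d=\mathcal O(\ln\ln n)$.
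\end{proof}

\begin{remark}
For fixed $d\geq3$ and $\kappa>1$, an approximate contraction has monotone cost $n^{1+o(1)}$ for the LCM tensor, but $n^{\gamma_d+o(1)}$ for its entrywise reciprocal. All our lower bounds concern contraction against an arbitrary vector. They do not exclude methods that find the eigenvalue in another way.
\end{remark}

\section{Conclusions}\label{concl}

A decomposition of minimal rank can be far from the cheapest way to contract a join tensor. For LCM tensors of order $2n\leq d\leq n^{\mathcal O(1)}$, the rank is $\exp(\Theta(n/\ln n))$ while the monotone cost is $\exp(\Theta(\sqrt n/\ln n))$. At fixed order, the exponent $d$ of the explicit tensor-train contraction can be lowered to $\gamma_d$ for all nonnegative multiplicative functions, and no monotone method does better on this whole class. These statements are asymptotic. In particular, the factor $n^{o(1)}$ in Theorem~\ref{fixedupper} is large in the dimensions used in numerical experiments.

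Two questions are left open. The first is the correct constant, between $\sqrt2$ and $2$, in~\eqref{introhigh}. The second is the exponent of the exact cost $\cost[S_d]$ for fixed $d\geq3$. Theorem~\ref{approxupper} shows that a lower bound with an exponent greater than $1$ would have to be sensitive to arbitrarily small relative changes in the entries.

\end{document}
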